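# Why Is the Bias-Corrected CD Test Asymptotically Normal? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Pesaran and Xie (2021) (PX) correct the CD test of error cross-sectional independence for the bias caused by estimating latent factors. Their main theorem states that the corrected statistic, $CD^*$, is asymptotically $\mathcal N(0,1)$ under the null and $\mathcal N(\phi,1)$ under local network alternatives. Its proof rests on eighteen lemmas and on the inferential theory for principal components. This paper proves both parts from four short lemmas, which use only eigenvalue inequalities and moments of sums of independent variables. The assumptions are weaker than those of PX, and the remainder in the expansion of $CD^*$ is shown to be $O_p(n^{-1/2})$. Under uniform conditions on the regressors, the argument also covers panel regressions with latent factors.

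## 1 Introduction

Researchers who remove latent factors from a panel often want to know whether spatial or network dependence is left in the errors. The CD statistic of Pesaran (2004), a scaled sum of pairwise residual correlations, is a natural diagnostic. Juodis and Reese (2022) show, however, that estimating period-specific parameters gives it a bias of order $\sqrt T$, and they restore a normal limit by random weighting. Pesaran and Xie (2021) (PX) instead estimate the bias and remove it. Their main result, Theorem 1, gives the null distribution and the local power of the resulting CD\* test for principal component (PC) residuals.

The only proof of this theorem that we know is the original one. It expands each residual in the estimation errors of the factors and loadings, replaces the estimated standard deviations in two stages, and bounds the resulting terms separately. This takes eighteen lemmas. They draw on the expansions of Bai (2003), on exponential inequalities, and on moment formulas for powers and ratios of quadratic forms.

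In this paper we give a shorter proof, based on three observations.

1. The statistic $CD$ is an affine function of a single quadratic form $\hat b'S\hat b$, where $S$ is the sample second moment matrix and $\hat b$ is a vector of estimated weights. The estimated factors play no further role.
2. Projecting the data on the true factors splits $S$ exactly into a low-rank matrix with nonzero eigenvalues of order $n$ and a matrix of bounded norm. It follows that, up to a small remainder, the $i$th error in $\hat b$ is a centered function of the errors of unit $i$ alone.
3. One variance calculation shows that any perturbation of this kind has a negligible effect on the quadratic form. This handles the estimated loadings and variances together, under the null and the alternative alike.

Several ingredients come from earlier work. Writing CD as a sum of squares, and ending with a central limit theorem over time, are as in PX. Splitting a covariance matrix along the true factors is familiar from the analysis of spiked models; see, for example, Onatski (2012). Our two eigenvector bounds are of the Davis and Kahan (1970) type. Moon and Weidner (2015) and Bai and Ng (2020) also use matrix norm bounds to analyze factor models. The variance calculation is a Hoeffding (1948) decomposition, in line with the U-statistic view of CD taken by Juodis and Reese. The proofs below invoke no result from these papers.

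Section 2 gives the model and the assumptions, and Section 3 writes CD as a quadratic form. Section 4 states the main theorem, Section 5 adds observed regressors, and Section 6 concludes. The Appendix proves the propositions and theorems, using lemmas proved in the supplement. The complete proof of the main theorem consists of Sections A.1–A.3 and Lemmas S.1–S.4.

**Notations:** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $A=O_p(r_n)$ means $\|A\|=O_p(r_n)$. For symmetric $A$, $\mu_j(A)$ is the $j$th largest eigenvalue, and $A\ge0$ means that $A$ is positive semidefinite. We write $(x_i)$ for the $n$-vector with entries $x_i$, $e_i$ for the $i$th unit vector, and $\odot$ for the entrywise product. The positive constants $c$ and $C$ do not depend on $n$ or $T$ and may change between lines. All limits are taken as $n,T\to\infty$ with $n/T\to\kappa\in(0,\infty)$. Events whose probability tends to zero are ignored.

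## 2 The latent factor model

For $i=1,\dots,n$ and $t=1,\dots,T$, let
$$
y_{it}=\gamma_i'f_t+u_{it},\qquad u_{it}=\sigma_i\Big(\varepsilon_{it}+\lambda_T\sum_{j=1}^n w_{ij}\varepsilon_{jt}\Big),\qquad \lambda_T=c_\lambda T^{-1/2}. \tag{1}
$$
The number of factors, $m$, is fixed and known. The quantities $\gamma_i$, $\sigma_i$ and $W=(w_{ij})$ are non-random, with $c<\sigma_i<C$. The null hypothesis $H_0$ is $c_\lambda=0$, and the local alternative $H_{1T}$ is $c_\lambda\ne0$. In matrix form,
$$
Y=F\Gamma'+U,\qquad U=\mathcal E(I_n+\lambda_TW)'D_\sigma, \tag{2}
$$
where $Y$, $U$ and $\mathcal E$ are $T\times n$ with columns $y_i$, $u_i$ and $\varepsilon_i$, and $D_\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Define
$$
\varphi_n=(\Gamma'\Gamma)^{-1}\sum_{i=1}^n\frac{\gamma_i}{\sigma_i},\qquad a_i=1-\sigma_i\varphi_n'\gamma_i,\qquad \theta_n=1-\frac{a'a}{n}. \tag{3}
$$

**Assumption 1.** $T^{-1}F'F$ converges in probability to a positive definite matrix.

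**Assumption 2.** (a) The $\varepsilon_{it}$ are independent over $i$ and $t$, with mean zero, unit variance and $E\varepsilon_{it}^8<C$. (b) $\mu_1(T^{-1}\mathcal E'\mathcal E)=O_p(n/T)$. (c) $\mathcal E$ is independent of $F$.

**Assumption 3.** $\sup_i\|\gamma_i\|<C$, $n^{-1}\Gamma'\Gamma$ converges to a positive definite matrix, and $\liminf_n(1-\theta_n)>0$.

**Assumption 4.** $\|W\|<C$, and $w_{ii}=0$ for every $i$.

**Remark 1.** Each assumption is implied by the one with the same number in PX. Their tail condition gives all moments of $\varepsilon_{it}$, and their bounds on the absolute row and column sums of $W$ give $\|W\|<C$. We do not need their stationarity and tail conditions on $f_t$, or their lower bounds on residual variances.

**Remark 2.** PX write $\varphi_n=n^{-1}\sum_i\gamma_i/\sigma_i$ and impose the normalization $n^{-1}\Gamma'\Gamma=I_m$ in their proof. Under that normalization (3) is their definition. The form (3) has the advantage that $a$ and $\theta_n$ do not depend on how the factors are scaled or rotated.

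## 3 Estimation of latent factors and the CD test

Let $S=T^{-1}Y'Y$, and let the columns of $\hat Q$ be orthonormal eigenvectors for its $m$ largest eigenvalues. The PC estimators are $\hat\Gamma=\sqrt n\,\hat Q$ and $\hat F=Y\hat Q/\sqrt n$. With $\hat P=\hat Q\hat Q'$ and $\hat M=I_n-\hat P$, the residual matrix is $Y-\hat F\hat\Gamma'=Y\hat M$. The residual variances and correlations are therefore
$$
\hat\sigma_i^2=(\hat MS\hat M)_{ii},\qquad \hat\rho_{ij}=\frac{(\hat MS\hat M)_{ij}}{\hat\sigma_i\hat\sigma_j}.
$$
Put $\hat s=(1/\hat\sigma_i)$ and $\hat b=\hat M\hat s$. Since $\sum_{i,j}\hat\rho_{ij}=\hat b'S\hat b$ and $\hat\rho_{ii}=1$, the CD statistic is
$$
CD=\sqrt{\frac{2T}{n(n-1)}}\sum_{i<j}\hat\rho_{ij}=\sqrt{\frac n{n-1}}\,\sqrt{\frac T2}\left(\frac{\hat b'S\hat b}{n}-1\right). \tag{4}
$$
The population counterparts are $s=(1/\sigma_i)$ and $b=s-\Gamma\varphi_n$. By (3) and Assumption 3,
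$$
\Gamma'b=0,\qquad a=D_\sigma b,\qquad \|\varphi_n\|\le C,\qquad \max_i|b_i|\le C. \tag{5}
$$

## 4 The bias-corrected CD test

PX estimate $\theta_n$ by $\hat\theta=1-n^{-1}\sum_i\hat a_i^2$, where $\hat a_i=1-\hat\sigma_i\hat\varphi'\hat\gamma_i$ and $\hat\varphi=n^{-1}\sum_i\hat\gamma_i/\hat\sigma_i$. Their statistic is $CD^*=CD^*(\hat\theta)$, where
$$
CD^*(\theta)=\frac{CD+\sqrt{T/2}\;\theta}{1-\theta}. \tag{6}
$$
Because $\hat\varphi'\hat\gamma_i=(\hat P\hat s)_i$, we have $\hat a_i=\hat\sigma_i\hat b_i$. Thus
$$
1-\hat\theta=\frac1n\sum_{i=1}^n\hat\sigma_i^2\hat b_i^2,\qquad 1-\theta_n=\frac1n\sum_{i=1}^n\sigma_i^2b_i^2. \tag{7}
$$

By (4), we need $\hat b'S\hat b$ up to an error $o_p(\sqrt n)$. It will turn out that $\hat b-b=O_p(1)$. Since $\|b\|$ is of order $\sqrt n$, norm bounds alone give an error $O_p(\sqrt n)$, which just fails. The following definition records the extra structure that closes the gap. Let $\mathcal F$ be the $\sigma$-field generated by $F$, and let $E_{\mathcal F}$ denote conditional expectation.

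**Definition.** A random $n$-vector $p$ is *bounded* if it is $\mathcal F$-measurable and $\max_i|p_i|=O_p(1)$. A random $n$-vector $x$ is *regular* if $x=z+r$, where $\|r\|=O_p(n^{-1/2})$, each $z_i$ is a function of $\varepsilon_i$ and $\mathcal F$ only, and
$$
E_{\mathcal F}z_i=0,\qquad \max_iE_{\mathcal F}z_i^4=O_p(n^{-2}).
$$

A regular vector behaves like the sampling errors of $n$ independent time averages. The central step, Lemma S.4, shows that $\hat b-b$ and $(\hat\sigma_i^2-\sigma_i^2)$ are regular.

To state the results, set $\tilde a=(I_n+\lambda_TW)'a$ and
$$
\zeta_t=\sum_{i=1}^n\frac{\tilde a_i\varepsilon_{it}}{\|\tilde a\|},\qquad Z_{nT}=\frac1{\sqrt{2T}}\sum_{t=1}^T(\zeta_t^2-1),\qquad \phi_n=\frac{\sqrt2\,c_\lambda}{1-\theta_n}\,\frac{a'Wa}{n}. \tag{8}
$$

**Proposition 1.** *Let the data follow (1) with any fixed $c_\lambda$, and let Assumptions 1–4 hold. Then*
$$
CD^*(\theta_n)=Z_{nT}+\phi_n+O_p(n^{-1/2})\qquad\text{and}\qquad Z_{nT}\to_d\mathcal N(0,1).
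$$

The proof is in Section A.1. The next result shows that $\theta_n$ is estimated accurately enough to be replaced by $\hat\theta$.

**Proposition 2.** *Under the conditions of Proposition 1, $\hat\theta-\theta_n=O_p(n^{-1})$.*

The proof is in Section A.2. Together the two propositions give Theorem 1 of PX.

**Theorem 1.** *Let the data follow (1) with $m$ known, and let $n,T\to\infty$ with $n/T\to\kappa\in(0,\infty)$.*

*(a) Under $H_0$ and Assumptions 1–3, $CD^*\to_d\mathcal N(0,1)$.*

*(b) Under $H_{1T}$ and Assumptions 1–4, $CD^*-\phi_n\to_d\mathcal N(0,1)$. In particular, $CD^*\to_d\mathcal N(\phi,1)$ when $\phi_n\to\phi$.*

*In both cases, $CD^*=Z_{nT}+\phi_n+O_p(n^{-1/2})$.*

The proof is in Section A.3.

## 5 The CD\* test for panel regression models with interactive effects

This section is not needed for Theorem 1. It applies the same lemmas to the regression model
$$
y_i=D\alpha_i+X_i\beta_i+F\gamma_i+u_i,\qquad X_i=DA_i+F\Gamma_i+\Xi_i. \tag{9}
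$$
Here $D$ holds a fixed number of observed common factors and has full column rank, $X_i$ is $T\times k_x$, the coefficients are non-random, and $u_i$ is as in (1).

Let $M_D$ and $\bar M$ be the orthogonal projections off the columns of $D$ and of $(D,\bar y,\bar X)$, where $\bar y$ and $\bar X$ are cross section averages. The common correlated effects (CCE) estimator of Pesaran (2006) and the filtered data are
$$
\hat\beta_i=(X_i'\bar MX_i)^{-1}X_i'\bar My_i,\qquad \hat v_i=M_D(y_i-X_i\hat\beta_i).
$$
PX compute $CD^*$ with $\hat v_i$ in place of $y_i$. Write $\xi_{il}$ for the $l$th column of $\Xi_i$, and let $\Xi^{(l)}=(\xi_{1l},\dots,\xi_{nl})$. For this model, $\mathcal F$ is generated by $D,F,\Xi_1,\dots,\Xi_n$.

**Assumption 5.** (a) $\mathcal E$ is independent of $\mathcal F$, and $T^{-1}F'M_DF$ converges in probability to a positive definite matrix. (b) $\sup_i\|\Gamma_i\|<C$, $n^{-1}\sum_i\|\beta_i\|^2<C$, and $\bar C=n^{-1}\sum_i(\gamma_i+\Gamma_i\beta_i,\ \Gamma_i)$ converges to a matrix of rank $m$. (c) $\Xi^{(l)}=O_p(\sqrt T)$ for each $l$. (d) $\max_i\|(T^{-1}\Xi_i'\Xi_i)^{-1}\|$ and $\max_i\|(T^{-1}X_i'\bar MX_i)^{-1}\|$ are $O_p(1)$.

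**Theorem 2.** *Let the data follow (9), and add Assumption 5 to the conditions of Theorem 1. Then the conclusions of Theorem 1 hold for $CD^*$ computed from $\hat v_1,\dots,\hat v_n$.*

The proof is in Section A.4.

**Remark 3.** Assumption 5 limits the dependence among the regressor errors and makes the usual CCE conditions uniform in $i$. Assumptions 5–9 of PX do not state all of these restrictions, so Theorem 2 is a variant of their regression extension rather than the same statement.

## 6 Concluding remarks

Estimating the factors replaces the equal weights in the CD statistic by the weights $a_i$, and this accounts for both the bias and the change in variance. Estimating the loadings and the error variances perturbs the weights only by a regular vector, which moves the statistic by $O_p(n^{-1/2})$. Like the theorem of PX, our results require strong factors whose number is known, and serially independent errors.

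---

# APPENDIX

The lemmas used here are proved in the supplement, which does not depend on this appendix. Assumptions 2(b) and 4 give $\mathcal E=O_p(\sqrt T)$ and $U=O_p(\sqrt T)$. We use these bounds without further comment.

## A.1 Proof of Proposition 1

*Step 1: splitting $S$.* Let $K=(T^{-1}F'F)^{1/2}$ and $H=FK^{-1}$, so that $H'H=TI_m$. Put $G=T^{-1}U'H$. Decomposing $Y$ into its projection on the columns of $H$ and the orthogonal remainder gives $S=LL'+B$, where
$$
L=T^{-1}Y'H=\Gamma K+G,\qquad B=T^{-1}U'(I_T-T^{-1}HH')U=T^{-1}U'U-GG'.
$$
Clearly $B\ge0$ and $B=O_p(1)$. By Lemma S.2, the columns of $G$ and the vector $(T^{-1}u_i'u_i-\sigma_i^2)$ are regular. Since $B_{ii}=T^{-1}u_i'u_i-\sum_jG_{ij}^2$, Lemma S.1 shows that $(B_{ii}-\sigma_i^2)$ is regular. Hence Lemma S.4 applies: $x=\hat b-b$ is regular and $L'\hat b=O_p(1)$.

*Step 2: removing the estimation error.* We have
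$$
\hat b'S\hat b-T^{-1}\|Ub\|^2=\|L'\hat b\|^2-\|G'b+G'x\|^2+T^{-1}\|Ux\|^2+2T^{-1}x'U'Ub.
$$
The first term on the right is $O_p(1)$ by Step 1, the next two by Lemma S.1, and the last by Lemma S.3. Therefore
$$
\hat b'S\hat b=T^{-1}\|Ub\|^2+O_p(1). \tag{A.1}
$$

*Step 3: the limit.* By (5) and Assumptions 3 and 4, $\theta_n$ and $\phi_n$ are $O(1)$, and $\|\tilde a-a\|\le C$. So $\max_i|\tilde a_i|\le C$ and, for large $n$,
$$
\|\tilde a\|^2=a'a+2\lambda_Ta'Wa+O(1)=n(1-\theta_n)\big(1+\sqrt{2/T}\,\phi_n\big)+O(1)\ge cn. \tag{A.2}
$$
The $\zeta_t$ are independent, with $E\zeta_t^2=1$ and, by (S.1), $E\zeta_t^8\le C$. Moreover, uniformly in $t$,
$$
\operatorname{Var}(\zeta_t^2)=2+\|\tilde a\|^{-4}\sum_i\tilde a_i^4\,(E\varepsilon_{it}^4-3)=2+O(n^{-1}).
$$
Lyapunov's central limit theorem gives $Z_{nT}\to_d\mathcal N(0,1)$.

By (2) and (5), $Ub=\mathcal E\tilde a$, so $T^{-1}\|Ub\|^2=\|\tilde a\|^2(1+\sqrt{2/T}\,Z_{nT})$. Combining this with (A.1) and (A.2),
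$$
\frac{\hat b'S\hat b}{n}-1=-\theta_n+\sqrt{2/T}\,(1-\theta_n)(Z_{nT}+\phi_n)+O_p(n^{-1}).
$$
Substitute in (4) and (6), and use $\sqrt{n/(n-1)}=1+O(n^{-1})$. ∎

## A.2 Proof of Proposition 2

By Step 1 above and Lemma S.4, $\Delta=(\hat\sigma_i^2-\sigma_i^2)$ and $x=\hat b-b$ are regular. By (7),
$$
n(\theta_n-\hat\theta)=\sum_{i=1}^n\big[(\sigma_i^2+\Delta_i)(b_i+x_i)^2-\sigma_i^2b_i^2\big].
$$
Lemma S.1 shows that the summands form a regular vector, and hence that their sum is $O_p(1)$. ∎

## A.3 Proof of Theorem 1

Under $H_0$ the matrix $W$ does not enter the model, so we may take $W=0$. Then Assumption 4 holds and $\phi_n=0$. Under either hypothesis, (6), the two propositions and $\liminf(1-\theta_n)>0$ give
$$
CD^*=\frac{(1-\theta_n)\,CD^*(\theta_n)+\sqrt{T/2}\,(\hat\theta-\theta_n)}{1-\hat\theta}=Z_{nT}+\phi_n+O_p(n^{-1/2}).
$$
Both parts now follow from $Z_{nT}\to_d\mathcal N(0,1)$. ∎

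## A.4 Proof of Theorem 2

Let $\delta_i=\hat\beta_i-\beta_i$ and $u_i^*=u_i-\Xi_i\delta_i$, so that
$$
\hat v_i=M_DF(\gamma_i-\Gamma_i\delta_i)+M_Du_i^*.
$$
By Lemma S.5(b), each $\delta^{(l)}=(\delta_{il})$ is regular. Hence $\sum_i\|\Xi_i\delta_i\|^2=O_p(T)$, and $U^*=(u_1^*,\dots,u_n^*)=O_p(\sqrt T)$.

Take $K=(T^{-1}F'M_DF)^{1/2}$ and $H=M_DFK^{-1}$. Extend $H$ to an $\mathcal F$-measurable matrix $J$ with $J'J=TI$ and the same column space as $(D,F)$, and put $G^*=T^{-1}U^{*\prime}J$. Projecting the filtered data on $H$ gives $S=LL'+B$, where
$$
L'e_i=K(\gamma_i-\Gamma_i\delta_i)+T^{-1}H'u_i^*,\qquad B=T^{-1}U^{*\prime}U^*-G^*G^{*\prime}\ge0.
$$
We also have
$$
\frac{J'u_i^*}{T}=\frac{J'u_i}{T}-\frac{J'\Xi_i}{T}\delta_i,\qquad \frac{\|u_i^*\|^2}{T}=\frac{\|u_i\|^2}{T}-2\delta_i'\frac{\Xi_i'u_i}{T}+\delta_i'\frac{\Xi_i'\Xi_i}{T}\delta_i.
$$
By Lemmas S.1 and S.2, the columns of $G^*$ and of $L-\Gamma K$ are therefore regular, as is $(B_{ii}-\sigma_i^2)$. So Lemma S.4 applies, and $x=\hat b-b$ is regular. As in Step 2 of Section A.1, $\hat b'S\hat b=T^{-1}\|U^*\hat b\|^2+O_p(1)$. Here
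$$
U^*\hat b=Ub+Ux-\sum_l\Xi^{(l)}(\delta^{(l)}\odot\hat b),
$$
and each $\delta^{(l)}\odot\hat b$ is regular. The terms after $Ub$ have norm $O_p(\sqrt T)$, and their inner products with $Ub$ are $O_p(T)$ by Lemmas S.3 and S.5(a). This proves (A.1). The rest of Sections A.1–A.3 applies unchanged. ∎

---

# Supplementary Material

## S1 Statement and proofs of the lemmas

Assumptions 2–4 are in force throughout. Write $|X|_k=(E_{\mathcal F}|X|^k)^{1/k}$. We use three standard facts.

- *Markov's inequality.* If $|X|_k=O_p(r_n)$ for some $k\ge1$, then $X=O_p(r_n)$.
- *Weyl's inequality* (Horn and Johnson, 2013, Theorem 4.3.1). If $A$ is symmetric and $B\ge0$, then $\mu_j(A)\le\mu_j(A+B)\le\mu_j(A)+\|B\|$.
- *The Marcinkiewicz and Zygmund (1937) inequality*, combined with Minkowski's. If the $X_j$ are independent and centered given $\mathcal F$, and $k\ge2$, then
$$
\Big|\sum_jX_j\Big|_k^2\le C_k\sum_j|X_j|_k^2. \tag{S.1}
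$$

**Lemma S.1.** *Let $x$ and $x^*$ be regular, and let $p$ be bounded. Then*
$$
x=O_p(1),\qquad p'x=O_p(1),\qquad x\odot x^*=O_p(n^{-1/2}).
$$
*The vectors $x+x^*$, $p\odot x$ and $x\odot x^*$ are regular.*

**Proof.** Write $x=z+r$ as in the definition. Given $\mathcal F$, the $z_i$ are independent and centered, with $\max_iE_{\mathcal F}z_i^2=O_p(n^{-1})$. Thus $E_{\mathcal F}\|z\|^2$ and $E_{\mathcal F}(p'z)^2$ are $O_p(1)$, and $E_{\mathcal F}\sum_iz_i^4=O_p(n^{-1})$. Also $|p'r|\le\|p\|\|r\|=O_p(1)$ and $\sum_ir_i^4\le\|r\|^4=O_p(n^{-2})$. The three bounds follow, the last because $2\|x\odot x^*\|^2\le\sum_ix_i^4+\sum_ix_i^{*4}$. The last bound makes $x\odot x^*$ regular, with $z=0$. The other two claims are immediate from the definition. ∎

**Lemma S.2.** *The vector $(T^{-1}u_i'u_i-\sigma_i^2)$ is regular. So is $(T^{-1}\xi_i'u_i)$, for any $\mathcal F$-measurable $\xi_1,\dots,\xi_n\in\mathbb R^T$ with $\max_i\|\xi_i\|^2=O_p(T)$.*

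**Proof.** Write $u_i=\sigma_i(\varepsilon_i+\lambda_T\varepsilon_i^w)$, where $\varepsilon_i^w=\sum_jw_{ij}\varepsilon_j$. In the two cases take $z_i=\sigma_i^2T^{-1}\sum_t(\varepsilon_{it}^2-1)$ and $z_i=\sigma_iT^{-1}\xi_i'\varepsilon_i$. Both have the required moments by (S.1). Up to bounded factors, the remainders consist of the terms
$$
\lambda_TT^{-1}\varepsilon_i'\varepsilon_i^w,\qquad \lambda_TT^{-1}\xi_i'\varepsilon_i^w,\qquad \lambda_T^2T^{-1}\|\varepsilon_i^w\|^2.
$$
Since $w_{ii}=0$, the vector $\varepsilon_i^w$ is independent of $(\varepsilon_i,\mathcal F)$. It has mean zero and covariance matrix at most $\|W\|^2I_T$. So the first two terms have conditional second moments $O_p(T^{-2})$, uniformly in $i$. The third is at most $\lambda_T^2T^{-1}\|\mathcal E\|^2\|W\|^2=O_p(T^{-1})$. Summing squares over $i$ gives $\|r\|^2=O_p(n^{-1})$. ∎

**Lemma S.3.** *If $x$ is regular and $p$ is bounded, then $x'U'Up=O_p(n)$.*

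**Proof.** Write $x=z+r$. We have $U-\mathcal ED_\sigma=O_p(1)$, $r=O_p(n^{-1/2})$ and $\|p\|=O_p(\sqrt n)$. Replacing $U$ by $\mathcal ED_\sigma$ and $x$ by $z$ therefore changes $x'U'Up$ by $O_p(n)$. After absorbing $D_\sigma$ into $z$ and $p$, it remains to bound $\sum_{i,j}p_jz_i\varepsilon_i'\varepsilon_j$.

The terms with $i=j$ sum to
$$
Tp'z+T\sum_ip_iz_i(T^{-1}\varepsilon_i'\varepsilon_i-1).
$$
This is $O_p(n)$ by Lemma S.1 and the case $u_i=\varepsilon_i$ of Lemma S.2.

For the other terms, write $z_i\varepsilon_i=\nu_i+\eta_i$ with $\nu_i=E_{\mathcal F}(z_i\varepsilon_i)$. The variables $\varepsilon_{i1},\dots,\varepsilon_{iT}$ are orthonormal given $\mathcal F$. The inequalities of Bessel and Cauchy–Schwarz therefore give, uniformly in $i$,
$$
\|\nu_i\|^2\le E_{\mathcal F}z_i^2=O_p(n^{-1}),\qquad E_{\mathcal F}\|\eta_i\|^2\le\big(E_{\mathcal F}z_i^4\;E\|\varepsilon_i\|^4\big)^{1/2}=O_p(1).
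$$
Consequently,
$$
E_{\mathcal F}\Big(\sum_{i\ne j}p_j\nu_i'\varepsilon_j\Big)^2=\sum_jp_j^2\Big\|\sum_{i:\,i\ne j}\nu_i\Big\|^2=O_p(n^2),
$$
$$
E_{\mathcal F}\Big(\sum_{i\ne j}p_j\eta_i'\varepsilon_j\Big)^2\le2\sum_{i\ne j}p_j^2\,E_{\mathcal F}\|\eta_i\|^2=O_p(n^2).
$$
The last inequality holds because the pairs $(\eta_i,\varepsilon_i)$ are conditionally independent and centered, so terms with different index sets $\{i,j\}$ are uncorrelated. Both sums are thus $O_p(n)$. ∎

**Lemma S.4.** *Suppose that $S=LL'+B$ and $L=\Gamma K+G$, where*

- *$K$ is an $\mathcal F$-measurable $m\times m$ matrix, and $K$ and $K^{-1}$ are $O_p(1)$;*
- *$B\ge0$ and $B=O_p(1)$;*
- *the columns of $G$ and the vector $(B_{ii}-\sigma_i^2)$ are regular.*

*Then $(\hat\sigma_i^2-\sigma_i^2)$ and $\hat b-b$ are regular, and $L'\hat b=O_p(1)$.*

**Proof.** *The principal subspace.* Since $G=O_p(1)$, Assumption 3 gives $L=O_p(\sqrt n)$ and $(L'L)^{-1}=O_p(n^{-1})$. By Weyl's inequality,
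$$
\|\hat MS\|=\mu_{m+1}(S)\le\|B\|,\qquad \mu_m(S)\ge\mu_m(L'L).
$$
The first bound yields
$$
\hat ML=\hat M(S-B)L(L'L)^{-1}=O_p(n^{-1/2}). \tag{S.2}
$$
The second yields, simultaneously for all $g\in\mathbb R^n$,
$$
\|\hat Pg\|\le\frac{\|Sg\|}{\mu_m(S)}\le O_p(n^{-1/2})\|L'g\|+O_p(n^{-1})\|g\|. \tag{S.3}
$$
In particular $\max_i\|\hat Pe_i\|=O_p(n^{-1/2})$, because $\|L'e_i\|\le C\|K\|+\|G\|$.

*The variances.* From $\hat MS\hat M-B=\hat MLL'\hat M-\hat PB-\hat MB\hat P$ we obtain
$$
|\hat\sigma_i^2-B_{ii}|\le\|\hat ML\|^2+\|\hat Pe_i\|\,\|\hat PB(I_n+\hat M)e_i\|.
$$
The matrix $\hat PB(I_n+\hat M)$ has rank at most $m$, so the squared norms of its columns sum to at most $4m\|B\|^2$. Hence $\sum_i(\hat\sigma_i^2-B_{ii})^2=O_p(n^{-1})$, and $\Delta=(\hat\sigma_i^2-\sigma_i^2)$ is regular.

By Lemma S.1, $\max_i\Delta_i^2\le\|\Delta\odot\Delta\|=O_p(n^{-1/2})$. With probability tending to one, the $\hat\sigma_i$ are thus bounded away from zero, and Taylor's theorem gives
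$$
\Big|\hat s_i-s_i+\frac{\Delta_i}{2\sigma_i^3}\Big|\le C\Delta_i^2\quad\text{for all }i.
$$
Therefore $\hat s-s$ is regular.

*The weights.* Let $\psi=K^{-1}\varphi_n$, which is $\mathcal F$-measurable and $O_p(1)$. Since $s=b+\Gamma\varphi_n=b+(L-G)\psi$, we can write
$$
\hat s=b+h+L\psi,\qquad\text{where } h=\hat s-s-G\psi \text{ is regular.}
$$
By $\Gamma'b=0$ and Lemma S.1,
$$
L'(b+h)=G'b+K'\Gamma'h+G'h=O_p(1).
$$
Apply (S.3) with $g=b+h$, whose norm is $O_p(\sqrt n)$, and use (S.2):
$$
\hat b-b=h-\hat P(b+h)+\hat ML\psi=h+O_p(n^{-1/2}).
$$
So $\hat b-b$ is regular. Finally, $L'\hat b=(\hat ML)'\hat s=O_p(1)$ by (S.2). ∎

## S2 A lemma for the regression model

The following lemma is used only for Theorem 2.

**Lemma S.5.** *Let (9) and Assumption 5 hold. For each $l$:*

*(a) $x'\Xi^{(l)\prime}Up=O_p(n)$ whenever $x$ is regular and $p$ is bounded;*

*(b) the vector $(\hat\beta_{il}-\beta_{il})$ is regular.*

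**Proof.** (a) Repeat the proof of Lemma S.3 with $z_i\xi_{il}$ in place of $z_i\varepsilon_i$. Now $\nu_i=0$ and $E_{\mathcal F}\|\eta_i\|^2=\|\xi_{il}\|^2E_{\mathcal F}z_i^2=O_p(1)$. The diagonal terms sum to $T\sum_ip_iz_i(T^{-1}\xi_{il}'\varepsilon_i)$, which is $O_p(n)$ by Lemmas S.1 and S.2.

(b) Let $\delta_i^0=(\Xi_i'\Xi_i)^{-1}\Xi_i'u_i$. Each $(\delta_{il}^0)$ is regular by Lemmas S.1 and S.2, so it suffices to show that $\sum_i\|\hat\beta_i-\beta_i-\delta_i^0\|^2=O_p(n^{-1})$. Put $\tilde\gamma_i=\gamma_i-\Gamma_i\delta_i^0$, $\tilde u_i=u_i-\Xi_i\delta_i^0$, $R=\bar MF$ and $\bar P=I_T-\bar M$. Since $\Xi_i'\tilde u_i=0$,
$$
X_i'\bar MX_i(\hat\beta_i-\beta_i-\delta_i^0)=\Gamma_i'R'R\tilde\gamma_i+\Gamma_i'R'\tilde u_i+\Xi_i'R\tilde\gamma_i-\Xi_i'\bar P\tilde u_i. \tag{S.4}
$$
By Assumption 5(d), it is enough that the squared norms of each term on the right sum over $i$ to $O_p(n)$.

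*The first three terms.* Let $\bar u=n^{-1}\sum_iu_i$. Averaging (9) and multiplying by $\bar M$ gives
$$
R\bar C=-\bar M\Big(\bar u+n^{-1}\sum_i\Xi_i\beta_i,\ \ n^{-1}\sum_i\Xi_i\Big)=O_p(1),
$$
so $R=O_p(1)$. Also $\max_i\|\tilde\gamma_i\|=O_p(1)$, and the matrices $(\tilde u_1,\dots,\tilde u_n)$ and $\Xi^{(l)}$ are $O_p(\sqrt T)$. As $R$ has $m$ columns, the required bounds follow.

*The last term.* Let $P_0$ project on the columns of $D$, $F$, $\sum_i\Xi_i$ and $\sum_i\Xi_i\beta_i$. It is $\mathcal F$-measurable and has bounded rank. Put $q=(I_T-P_0)\bar u$ and $N(g)=\|P_0g\|+|q'g|$. The range of $\bar P$ lies in the span of $q$ and the range of $P_0$, so
$$
\|\bar Pg\|\le(1+\|q\|^{-1})N(g)\quad\text{for all }g\in\mathbb R^T. \tag{S.5}
$$
By (S.1), $|g'Up|_8\le C\|g\|\|p\|$ for all $\mathcal F$-measurable $g$ and $p$. Hence $u_{it}$ and $\|P_0u_i\|$ have $|\cdot|_8$-norm at most $C$, while $\bar u_t$, $\|P_0\bar u\|$ and $\delta_{il}^0$ have $|\cdot|_8$-norm $O_p(n^{-1/2})$, uniformly in $i$ and $t$.

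The covariance matrix of $(u_{1t},\dots,u_{nt})$ is $D_\sigma^2+O(n^{-1/2})$, so $E\bar u_t^2\ge c/n$ and $|E\bar u_tu_{it}|\le C/n$ for large $n$. Summing over the independent periods and using (S.1) gives $\|\bar u\|^2\ge c+o_p(1)$ and $|\bar u'u_i|_4\le C$. Thus $\|q\|^{-1}=O_p(1)$ and $|N(u_i)|_4\le C$.

Next,
$$
|N(\xi_{il})|_8\le\omega_{il}:=\|P_0\xi_{il}\|+Cn^{-1/2}\|\xi_{il}\|,\qquad \sum_i\omega_{il}^2\le C\|\Xi^{(l)}\|^2=O_p(n).
$$
It follows that $|N(\tilde u_i)|_4\le C+\sum_l\omega_{il}|\delta_{il}^0|_8=O_p(1)$, uniformly in $i$. By the Cauchy–Schwarz inequality,
$$
E_{\mathcal F}\sum_iN(\xi_{il})^2N(\tilde u_i)^2\le\sum_i\omega_{il}^2\,|N(\tilde u_i)|_4^2=O_p(n).
$$
Together with (S.5), this bounds the last term of (S.4). ∎
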